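\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,xcolor}
\usepackage[colorlinks=true,citecolor=teal]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem*{assm*}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\sD}{\mathcal{D}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\title{Structured density estimation without smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Lipschitz density that is Markov to a suitable graph can be estimated without the curse of dimensionality. We ask what survives when the Lipschitz condition is dropped and error is measured in Wasserstein distance. We show that a bound on the $L^q$ norm, for any $q>1$, is enough. For every graph and every such $q$ we determine the minimax rate, up to logarithms, over the densities that factorize on the graph. The exponent is a quantity we call ``graph crowding,'' which depends on how fast the neighborhoods of cliques grow. For bounded densities the rate is $n^{-1/3}$ on paths, $n^{-3/10}$ on binary trees and $n^{-2/7}$ on square grids, however large these graphs are. On a connected graph the full curse returns continuously as $q\downarrow1$. Smoothness does matter for computation. For bounded densities on a connected graph with $d$ vertices and resilience $r$, effective dimension $\max\{4,(d+r)/2\}$ is attainable in polynomial time, and nothing below $d/2$ is, assuming that noisy XOR is hard.
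\end{abstract}

\section{Introduction}

Nonparametric density estimation needs a number of samples that is exponential in the dimension $d$ unless the target has some structure. Conditional independence is a natural source of structure for sequential, hierarchical and spatial data. \citet{vta24a} proved that a Lipschitz density that is Markov to a graph $G$ can be learned in total variation from about $\eps^{-(r+2)}$ samples, where $r$ is the \emph{resilience} of $G$. Their theorem has just two hypotheses, the Markov property and Lipschitz continuity. How much of the work is done by the second?

Their proof suggests that it is indispensable. Averaging a Markov density over the cells of a grid destroys the Markov property, because knowing the bin of a separating variable is weaker than knowing its value. They therefore evaluate the density at cell centroids, which preserves the Markov property and is accurate by continuity. Moreover, \citet{be25} showed that unrestricted Markov chains of length $d$ are as hard to estimate in Wasserstein distance as arbitrary distributions in $d$ dimensions. We show that continuity can nevertheless be removed altogether.

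\paragraph{Rough densities}
We observe $n$ samples from a density $p$ on the unit cube that is Markov to $G$. The only regularity we assume is $\norm p_q\le M$ for some $q\in(1,\infty]$. This limits how concentrated $p$ is and puts no limit on how fast it oscillates. Uniform estimation in total variation is then impossible even for $d=1$, so we use the Wasserstein distance. Without the graph, the assumption does not improve the usual sample complexity $\eps^{-d}$.

\paragraph{Overview}
With both assumptions the sample complexity is about $\eps^{-s}$, where
\begin{equation}\label{eq:intro}
s=\max_{C\subseteq U}\frac{\tau|U|+2D}{\tau+D},\qquad
D=\sum_{u\in U}\dist(u,C),\qquad
\tau=\max\Big\{2,\frac q{q-1}\Big\}.
\end{equation}
Here $C$ ranges over cliques and $U$ over vertex sets, and we assume for the moment that $G$ has an edge and $p$ is positive.

The formula has a simple reading. At resolution $1/b$, the low-order digits of each coordinate act as hidden memory. They can relay the bin of a distant variable to a clique, one edge at a time, and the norm bound forces each step to attenuate the signal by $b^{-1/\tau}$. A single clique can thus support an arbitrary interaction among the variables in $U$, with $b^{|U|}$ parameters and amplitude $b^{-D/\tau}$. Learning this interaction takes $b^{|U|+2D/\tau}$ samples, and missing it costs $b^{-1-D/\tau}$ in Wasserstein distance. The ratio of these exponents is \eqref{eq:intro}. Our main task is to prove that no other mechanism is worse.

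\paragraph{Contributions}
\begin{enumerate}
\item (Sections~\ref{sec:crowd} and~\ref{sec:rates}) We define graph crowding and prove that it is the minimax exponent for every graph and every $q>1$ (Theorem~\ref{thm:main}). One estimator attains all of these rates without knowing $G$, $q$ or $M$ (Theorem~\ref{thm:adapt}). For Markov densities with arbitrary zeros, its exponent is at most $\max\{r,\tau+2\}$ (Corollary~\ref{cor:res}).
\item (Section~\ref{sec:comp}) We give a polynomial-time estimator for bounded densities that roughly halves the dimension when $r=o(d)$. Under a standard hardness assumption, no efficient estimator does substantially better (Theorem~\ref{thm:comp}).
\item (Section~\ref{sec:ex}) We relate crowding to volume growth and evaluate it for paths, trees and grids.
\end{enumerate}

\section{Related work}

For $d\ge3$, the minimax Wasserstein rate on the cube is $n^{-1/d}$, and it is the same for bounded densities \citep{dudley69,nwb22}. Our results replace $d$ by a number between the clique number $\omega$ and $\max\{\omega,\tau+2\}$.

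\subsection{Density estimation}

Smooth tree-structured densities were studied by \citet{liu11} and \citet{gyorfi22}, and general graphs by \citet{vta24a}. For Lipschitz densities bounded away from zero, \citet{vta24b} improved the exponent from $r+2$ to $\omega+2$. Related rates for smooth factorized densities appear in \citet{bos23} and \citet{kwon25}.

The closest work is \citet{be25}, which extends a result of \citet{backhoff22} on Markov chains. It gives Wasserstein rates for directed graphical models with Lipschitz transition kernels, and a lower bound of $n^{-1/d}$ on rooted trees and other graphs when the kernels are unrestricted. For a scalar Markov chain with Wasserstein-Lipschitz kernels, its upper bound is $n^{-1/3}$ up to a logarithm. We obtain this rate, with a matching lower bound, for chains with a square-integrable density and no continuity at all. Neither class contains the other, since theirs includes singular measures. We know of no earlier work showing that integrability can replace continuity, or identifying the exponents in \eqref{eq:intro}.

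\subsection{Curse of dimensionality}

Hiding information in low-order digits is a known way to defeat conditional independence assumptions \citep{shah20,be25}. Our lower bound measures its cost under a norm constraint. For the upper bound we replace the centroids of \citet{vta24a} by random points, in the spirit of Maurey's method \citep{pisier81}. We combine these points as in sparse grids and multi-index Monte Carlo \citep{smolyak63,hajiali16}, and we use the cut bound on the rank of a tensor network \citep[see][]{cui16}.

\citet{nwr22} gave evidence of a computational curse in a different Wasserstein problem. Computing a noisy parity with hidden states goes back to \citet{kearns94} and \citet{mossel05}. The threshold $d/2$ is familiar from tensor completion \citep{barak16}, and our efficient estimator uses nuclear norm bounds as in matrix estimation \citep{chatterjee15}.

\section{Main Results}

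\subsection{Background Definitions and Notation}

Let $G=(V,E)$ be a graph with $V=[d]$. Cliques are nonempty and need not be maximal, and $\omega$ is the size of the largest. We write $\dist(u,C)$ for the graph distance from a vertex $u$ to a set $C$. A \emph{disintegration} deletes one vertex from every component of the current graph in each round, until no vertex is left. The \emph{resilience} $r$ is the least possible number of rounds \citep{vta24a}. It coincides with treedepth \citep{nesetril06}.

All densities are on $[0,1)^d$. Let $\sD(G)$ be the set of densities that are globally Markov to $G$. Let $\sF(G)$ be the set of densities that factorize as
\[
p(x)=\prod_{C\text{ clique}}\psi_C(x_C),
\]
with measurable factors taking values in $[0,\infty)$. Then $\sF(G)\subseteq\sD(G)$, with equality for chordal $G$, and every positive member of $\sD(G)$ lies in $\sF(G)$ \citep[Chapter~3]{lauritzen96}.\footnote{The last fact is the Hammersley--Clifford theorem. Its proof by M\"obius inversion needs no continuity if the base point is chosen outside a null set.} The subscript in $\sD_{q,M}(G)$ and $\sF_{q,M}(G)$ adds the constraint $\norm p_q\le M$. The individual factors are not constrained.

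Throughout, $q\in(1,\infty]$, $M>1$ and $\tau=\max\{2,q/(q-1)\}$, so that $\tau=2$ for all $q\in[2,\infty]$. The Wasserstein distance $W(P,P')$ is the supremum of $\int f\,d(P-P')$ over $1$-Lipschitz functions $f$. An estimator maps $n\ge2$ i.i.d.\ samples to a probability measure on the cube. The symbols $\lesssim$ and $\gtrsim$ hide constants depending only on $d$, $q$ and $M$.

\subsection{Graph Crowding}\label{sec:crowd}

\begin{defn}\label{def:crowd}
Let $C$ be a clique, let $U\supseteq C$ be a set of vertices in the component of $C$, and put $D(C,U)=\sum_{u\in U}\dist(u,C)$. The \emph{$\tau$-crowding} of $G$ is
\[
s_\tau(G)=\max\left\{2,\ \max_{C,U}\frac{\tau|U|+2D(C,U)}{\tau+D(C,U)}\right\}.
\]
\end{defn}

Clearing denominators and optimizing over $U$ shows that $s_\tau(G)$ is the least $s\ge2$ such that
\begin{equation}\label{eq:tent}
\sum_{u}\Big(1-\frac{s-2}{\tau}\dist(u,C)\Big)_+\le s\qquad\text{for every clique }C,
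\end{equation}
where $u$ runs over the component of $C$. Crowding therefore counts the vertices around a clique, with a weight that falls linearly in their distance.

\subsection{Sample complexity}\label{sec:rates}

Our main theorem identifies crowding as the effective dimension. Proofs are in the appendices.

\begin{thm}\label{thm:main}
For every graph $G$, every $q\in(1,\infty]$ and every $M>1$,
\[
n^{-1/s_\tau(G)}\ \lesssim\ \inf_{\hat p}\sup_{p\in\sF_{q,M}(G)}\E\,W(\hat p,p)\ \lesssim\ n^{-1/s_\tau(G)}(\log n)^{d+1}.
\]
The lower bound holds even if $p$ is required to be strictly positive.
\end{thm}

This settles the exponent for positive Markov densities on any graph, and for all Markov densities on a chordal graph. Nothing about the class has to be known in advance.

\begin{thm}\label{thm:adapt}
There is an estimator, depending only on the sample, that satisfies the upper bound of Theorem~\ref{thm:main} simultaneously for all $G$, $q$ and $M$.
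\end{thm}

On a graph that is not chordal, a Markov density with zeros need not factorize. Resilience still gives a bound.

\begin{cor}\label{cor:res}
If $G$ has resilience $r$, the same estimator satisfies
\[
\sup_{p\in\sD_{q,M}(G)}\E\,W(\hat p,p)\lesssim n^{-1/\max\{r,\tau+2\}}(\log n)^{d+1}.
\]
For $r\ge2$, no number smaller than $\max\{r,\tau+2\}$ works for all graphs of resilience at most $r$.
\end{cor}

\subsection{Computational complexity}\label{sec:comp}

The estimator above is not efficient. To study efficient ones, fix $G$ and $M$. We call an estimator \emph{polynomial-time} if, in time polynomial in $n$, it writes down a histogram or a finitely supported measure. Our lower bound is conditional on a standard conjecture; see \citet{feige02}, \citet{alekhnovich03}, \citet{kothari17} and \citet{bangachev24} for its origins and supporting evidence.

\begin{assm*}[Noisy $d$-XOR]
Fix $\rho\in(0,1)$ and $\alpha<d/2$. One is given $\lceil N^\alpha\rceil$ independent pairs $(I,y)$, where $I$ is a uniform $d$-element subset of $[N]$ and $y\in\{\pm1\}$. Either $\E[y\mid I]=0$, or $\E[y\mid I]=\rho\prod_{i\in I}\sigma_i$ for a hidden uniform $\sigma\in\{\pm1\}^N$. No randomized polynomial-time algorithm distinguishes these cases with error tending to zero as $N\to\infty$.
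\end{assm*}

\begin{thm}\label{thm:comp}
Let $G$ have $d$ vertices and resilience $r$, and put $\kappa=\max\{4,\lfloor(d+r)/2\rfloor\}$.
\begin{enumerate}
\item[(a)] Some polynomial-time estimator has risk $\lesssim n^{-1/\kappa}(\log n)^{3/2}$ uniformly on $\sD_{\infty,M}(G)$.
\item[(b)] Suppose that $G$ is connected, $d\ge3$, and the noisy $d$-XOR assumption holds. If $0<\kappa'<d/2$, then no polynomial-time estimator has risk $O(n^{-1/\kappa'})$ uniformly on $\sF_{\infty,M}(G)$.
\end{enumerate}
\end{thm}

A long Markov chain with a bounded density thus has effective dimension $3$ statistically and, under the assumption, $d/2+O(\log d)$ in polynomial time. With Lipschitz kernels, a dimension-free rate is attained efficiently \citep{be25}.

\section{Graph Crowding Examples}\label{sec:ex}

\subsection{Graph Crowding Properties}

The first lemma shows that any $q>1$ removes the dependence of the exponent on $d$, and that this dependence returns as $q\downarrow1$.

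\begin{lemma}\label{lem:basic}
We have $\omega\le s_\tau(G)\le\max\{\omega,\tau+2\}$. If $G$ is connected and $d\ge2$, then $s_\tau(G)\to d$ as $\tau\to\infty$.
\end{lemma}

For $q\ge2$, only the set $N(C)$ of vertices at distance one from a clique matters.

\begin{lemma}\label{lem:two}
If $2\le\omega\le4$, then
\[
s_2(G)=\max_C\frac{2|C|+4|N(C)|}{2+|N(C)|}.
\]
In particular, if $\omega=2$, then $s_2(G)=4-4/\max_{uv\in E}(\deg u+\deg v)$.
\end{lemma}

For smaller $q$, distant vertices contribute as well.

\begin{prop}\label{prop:growth}
Let $\mathrm{vol}(j)$ be the largest number of vertices within distance $j$ of a clique, and let $m=\max_{j\ge0}\min\{\mathrm{vol}(j),\tau/j\}$, where $j$ is an integer and $\tau/0=\infty$. Then $m/2\le s_\tau(G)\le m+2$.
\end{prop}

\subsection{Example Graph Crowdings}

\begin{table}[t]
\centering
\begin{tabular}{lccc}
\toprule
Graph & Resilience & Crowding, $q\ge2$ & Crowding, general $q$\\
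\midrule
Path & $O(\log d)$ & $3$ & $\Theta(\tau^{1/2})$\\
Square grid & $O(\sqrt d)$ & $7/2$ & $\Theta(\tau^{2/3})$\\
Complete binary tree & $O(\log d)$ & $10/3$ & $\Theta(\tau/\log\tau)$\\
Star & $2$ & $4-4/d$ & $\Theta(\tau)$\\
Complete graph & $d$ & $d$ & $d$\\
\bottomrule
\end{tabular}
\caption{Effective dimensions when $d$ is large in terms of $\tau$. Constants here are absolute.}
\label{tab:ex}
\end{table}

The values in Table~\ref{tab:ex} follow from these three results.

\paragraph{Hierarchical data}
In a deep complete binary tree, the largest degree sum on an edge is $6$ and $\mathrm{vol}(j)$ grows like $2^j$. In a star, the best choice is an edge for $C$ and $U=V$, so $s_\tau=2+\tau(d-2)/(\tau+d-2)$.

\paragraph{Sequential data}
In a long path the degree sum is $4$ and $\mathrm{vol}(j)=2j+2$. Joining all vertices within distance $t$ makes $\mathrm{vol}(j)$ of order $t(j+1)$, which gives crowding of order $t+\sqrt{t\tau}$.

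\paragraph{Spatial data}
In the four-neighbor grid the degree sum is $8$ and $\mathrm{vol}(j)$ grows quadratically. The $t$-th power of the grid, with or without diagonals, has crowding of order $t^2+(t\tau)^{2/3}$.

\subsection{Comparison to other graphical properties}

\paragraph{Resilience}
Stars have much smaller resilience than paths. Yet for bounded densities and $d\ge5$, the star is strictly harder to learn.

\paragraph{Clique number}
The first four graphs in Table~\ref{tab:ex} all have $\omega=2$, so they share one total variation exponent for Lipschitz densities bounded away from zero \citep{vta24b}. Without smoothness, their Wasserstein exponents all differ.

\paragraph{Degree}
For $q\ge2$, degrees determine the exponent of a triangle-free graph. This fails for smaller $q$. The binary tree is easier than the grid for $q\ge2$, and harder when $q$ is close to $1$.

\section{Conclusion}

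The Markov property and any integrability above $L^1$ together give dimension-free Wasserstein exponents, and graph crowding identifies them exactly. We have not optimized the logarithms or the dependence of the constants on $d$. Two exponents remain undetermined: the one for Markov densities that do not factorize, where we have only Theorem~\ref{thm:main} from below and Corollary~\ref{cor:res} from above, and the one for polynomial-time estimators, where our bounds differ by about $r/2$.

\appendix

\section{Proofs on Density Estimation}

Divide each axis into $b$ equal bins, and index the resulting cells by $a\in[b]^d$. A \emph{$b$-step function} is constant on each cell, and we identify it with its array of values. Norms are still taken with respect to Lebesgue measure. Let $\Pi_bp$ be the $b$-step function of cell averages of $p$. Let $Y_b$ be the histogram of the sample, so that $\E Y_b=\Pi_bp$.

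\subsection{Preliminary Technical Results}

The first two lemmas are forms of the standard dyadic comparison between $W$ and $L^1$ \citep[see][]{weed19}. The third is the minimum distance method of \citet{yatracos85}.

\begin{lemma}\label{lem:glue}
For $1\le j\le J$, let $\hat f_j$ be a $2^j$-step function. Let $\hat p$ minimize $\sum_j2^{-j}\norm{\Pi_{2^j}g-\hat f_j}_1$ over $2^J$-step densities $g$. Then for every density $p$,
\[
W(\hat p,p)\le4\sqrt d\,\Big(2^{-J}+\sum_{j=1}^J2^{-j}\norm{\hat f_j-\Pi_{2^j}p}_1\Big).
\]
\end{lemma}

\begin{proof}
Write a $1$-Lipschitz $f$ as $\Pi_1f+\sum_j(\Pi_{2^j}f-\Pi_{2^{j-1}}f)+(f-\Pi_{2^J}f)$. The first term is constant. The $j$-th difference is a $2^j$-step function bounded by $\sqrt d\,2^{1-j}$, and the last term is bounded by $\sqrt d\,2^{-J}$. Hence
\[
W(\hat p,p)\le2\sqrt d\,\Big(2^{-J}+\sum_j2^{-j}\norm{\Pi_{2^j}(\hat p-p)}_1\Big).
\]
Now use the triangle inequality and the fact that $\Pi_{2^J}p$ is a competitor in the minimization.
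\end{proof}

\begin{lemma}\label{lem:sep}
Any two $b$-step densities satisfy $W(g,g')\gtrsim\norm{g-g'}_1/b$.
\end{lemma}

\begin{proof}
Let $\phi(x)$ be the distance from $x$ to the boundary of its cell. Its average on each cell is $c_d/b$ for some $c_d>0$. Test against the $1$-Lipschitz function $\phi\cdot\sign(g-g')$.
\end{proof}

\begin{lemma}\label{lem:select}
Let $\sS$ be a nonempty set of $b$-step functions and let $\Sigma(\sS)=\{\sign(f-f'):f,f'\in\sS\}$. There is an $\sS$-valued function $\hat f$ of the sample such that, for every density $p$,
\[
\E\norm{\hat f-\Pi_bp}_1\le3\inf_{f\in\sS}\norm{f-\Pi_bp}_1+2\sqrt{\frac{2\log(2|\Sigma(\sS)|)}n}+\frac1n .
\]
\end{lemma}

\begin{proof}
Put $\norm g_\Sigma=\max_{\sigma\in\Sigma(\sS)}|\int\sigma g|\le\norm g_1$. Choose $\hat f\in\sS$ to minimize $\norm{f-Y_b}_\Sigma$ up to $1/n$. For every $f\in\sS$,
\[
\norm{\hat f-f}_1=\norm{\hat f-f}_\Sigma\le2\norm{f-Y_b}_\Sigma+\tfrac1n\le2\norm{f-\Pi_bp}_1+2\norm{Y_b-\Pi_bp}_\Sigma+\tfrac1n .
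\]
Hoeffding's maximal inequality gives $\E\norm{Y_b-\Pi_bp}_\Sigma\le\sqrt{2\log(2|\Sigma(\sS)|)/n}$.
\end{proof}

\subsection{Controlling Bias and Variance}

For $k\in\{0,1,\dots\}^d$ and $A\subseteq V$, write $k(A)=\sum_{v\in A}k_v$ and $|k|=k(V)$. A \emph{$k$-network} on $G$ is a $b$-step function of the form
\begin{equation}\label{eq:net}
Q(a)=\sum_{h\in\prod_v[2^{k_v}]}\ \prod_{C\text{ clique}}\varphi_C(a_C,h_C),
\end{equation}
where the $\varphi_C$ are arbitrary real arrays. It is \emph{$R$-sparse} if it has such a representation in which every array has at most $R$ nonzero entries. Let $\sS(G,b,\ell,R)$ be the set of sums $\sum_{|k|\le\ell}Q_k$ in which each $Q_k$ is an $R$-sparse $k$-network.

\subsubsection{Variance}

\begin{lemma}\label{lem:count}
$\log|\Sigma(\sS(G,b,\ell,R))|\lesssim R(\ell+1)^d(\ell+1+\log b)$.
\end{lemma}

\begin{proof}
A member of the class is specified by at most $N=2^d(\ell+1)^dR$ array positions and the values placed there. There are at most $b^d2^\ell$ choices for each position. Fix the positions for both $f$ and $f'$. The entries of $f-f'$ are then $b^d$ polynomials of degree at most $2^d$ in $2N$ variables.

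By Warren's theorem, $m$ real polynomials of degree at most $t$ in $\nu\ge2$ variables have at most $(50tm)^\nu$ sign patterns in $\{-1,0,1\}^m$. For $m\ge\nu$ this follows from \citet[Theorem~6.2.1]{matousek02}, and for $m<\nu$ it is trivial. Hence $|\Sigma|\le(b^d2^\ell)^{2N}(50\cdot2^db^d)^{2N}$.
\end{proof}

The next proposition is where crowding enters. It shows that every network can be made sparse without changing its value.

\begin{prop}\label{prop:sparse}
Let $s=s_\tau(G)$ and $\lambda=(s-2)/\tau$. Every $k$-network on $G$ is $\lfloor b^s2^{\lambda|k|}\rfloor$-sparse.
\end{prop}

\begin{proof}
Fix a clique $C$ and all arrays other than $\varphi_C$. The map $\varphi_C\mapsto Q$ is linear. We bound its rank $R_C$.

For $0\le j\le d$, let $B_j=\{u:\dist(u,C)\le j\}$ and $\partial_j=B_j\setminus B_{j-1}$, with $B_{-1}=\emptyset$. A clique that is not contained in $B_j$ is disjoint from $B_{j-1}$. Therefore
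\[
Q(a)=\sum_{h_{\partial_j}}\Big(\sum_{h_{B_{j-1}}}\prod_{C'\subseteq B_j}\varphi_{C'}\Big)\Big(\sum_{h_{V\setminus B_j}}\prod_{C'\not\subseteq B_j}\varphi_{C'}\Big).
\]
The array $\varphi_C$ occurs only in the first bracket, which is a function of $(a_{B_j},h_{\partial_j})$. So the map factors through the space of such functions, and
\begin{equation}\label{eq:cut}
R_C\le b^{|B_j|}2^{k(\partial_j)}\qquad(0\le j\le d).
\end{equation}

Put $c_j=(1-\lambda j)_+$ for $0\le j\le d$, put $c_{d+1}=0$, and let $\pi_j=c_j-c_{j+1}$. The $\pi_j$ are nonnegative and sum to one. By \eqref{eq:tent},
\[
\sum_j\pi_j|B_j|=\sum_{u\in B_d}c_{\dist(u,C)}\le s.
\]
The layers $\partial_j$ are disjoint, $\partial_d$ is empty, and $\pi_j\le\lambda$ for $j<d$. Hence $\sum_j\pi_jk(\partial_j)\le\lambda|k|$. The geometric mean of \eqref{eq:cut} with weights $\pi_j$ now gives $R_C\le b^s2^{\lambda|k|}$.

A vector in the range of a matrix of rank $R_C$ is a linear combination of $R_C$ of its columns. We may thus replace $\varphi_C$ by an array with at most $R_C$ nonzero entries and leave $Q$ unchanged. The rank bound holds whatever the other arrays are, so we can do this for each clique in turn.
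\end{proof}

\subsubsection{Analysis of Bias}

\begin{prop}\label{prop:bias}
Let $p\in\sF_{q,M}(G)$, $b\ge1$ and $\ell\ge0$. There are $k$-networks $Q'_k$ on $G$ such that
\[
\Big\lVert\Pi_bp-\sum_{|k|\le\ell}Q'_k\Big\rVert_1\lesssim(\ell+1)^{d-1}2^{-\ell/\tau}.
\]
\end{prop}

\begin{proof}
Since $\norm p_2\le\norm p_q$ for $q\ge2$, we may assume $q\le2$, so that $1/\tau=(q-1)/q$. Use the version of $p$ that equals $\prod_C\psi_C$ everywhere. For each $v\in V$ and $i\in[b]$, draw points $Z_{v,i,1},Z_{v,i,2},\dots$ uniformly from the $i$-th bin, all independently. Define
\[
Q_k(a)=2^{-|k|}\sum_{h\in\prod_v[2^{k_v}]}p(Z_{1,a_1,h_1},\dots,Z_{d,a_d,h_d}).
\]
This is a $k$-network because $p$ factorizes. Consider the mixed differences
\[
\Delta_k=\sum_{z\in\{0,1\}^d}(-1)^{|z|}Q_{k-z},
\]
where terms with a negative index are zero.

First take a function $f$ of one variable, and i.i.d.\ points $Z_1,Z_2,\dots$ in one bin. The difference of level $j\ge1$ is
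\[
2^{-j}\sum_{i\le2^{j-1}}\big(f(Z_{i+2^{j-1}})-f(Z_i)\big).
\]
Independent symmetric variables $T_i$ satisfy $\E|\sum T_i|^q\le\E(\sum T_i^2)^{q/2}\le\sum\E|T_i|^q$, as one sees by conditioning on their absolute values. So the $q$-th moment of the difference is at most $2\cdot2^{-j(q-1)}\E|f(Z_1)|^q$. The same bound holds at level $0$, where the difference is $f(Z_1)$.

The quantity $\Delta_k(a)$ is obtained by applying one such difference in each coordinate, with independent points. Applying the bound one coordinate at a time gives
\[
\E|\Delta_k(a)|^q\le2^d\,2^{-|k|(q-1)}\,(\Pi_b(p^q))(a).
\]
Averaging over $a$ and using Jensen's inequality, we get
\begin{equation}\label{eq:mixed}
\E\norm{\Delta_k}_1\le2^dM\,2^{-|k|/\tau}.
\end{equation}

The sum of $\Delta_k$ over $k\in\{0,\dots,j\}^d$ telescopes to $Q_{(j,\dots,j)}$, and we claim that $\E\norm{Q_{(j,\dots,j)}-\Pi_bp}_1\to0$. Each entry is an average of terms with the correct mean. Two terms are independent unless their indices $h$ agree in some coordinate, which happens for at most a fraction $d2^{-j}$ of pairs. This proves the claim for bounded functions. It extends to $p$ by truncation, since the expected $L^1$ error for any function $f$ is at most $2\norm f_1$.

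Hence $\Pi_bp=\sum_k\Delta_k$ in mean. By \eqref{eq:mixed},
\[
\E\Big\lVert\Pi_bp-\sum_{|k|\le\ell}\Delta_k\Big\rVert_1\le2^dM\sum_{j>\ell}(j+1)^{d-1}2^{-j/\tau}\lesssim(\ell+1)^{d-1}2^{-\ell/\tau}.
\]
Fix points for which the error is at most its expectation. The truncated sum is a linear combination of the $Q_k$ with $|k|\le\ell$, and a scalar multiple of a $k$-network is a $k$-network.
\end{proof}

\subsection{Hard Instances}

A \emph{labeled model} on $G$ consists of finite label sets $\Lambda_v$ and a function
\[
F(x,h)=\prod_{C\text{ clique}}\varphi_C(x_C,h_C),\qquad x\in[0,1)^d,\quad h\in\prod_v\Lambda_v,
\]
whose factors are nonnegative and are step functions of $x$ for each $h$. We give $h$ the uniform distribution, also when computing $\norm F_q$, and require $\bar F(x)=\E_hF(x,h)$ to be a density. This density is usually not Markov to $G$, but it can be imitated by densities that are.

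\begin{lemma}\label{lem:hide}
Let $F$ be a labeled model on $G$ with $\norm F_q<M$. For every $n$ and every possibly randomized estimator, the risk $\E\,W(\hat p,\bar F)$ under $\bar F$ is at most the supremum of its risk over the strictly positive members of $\sF_{q,M}(G)$.
\end{lemma}

\begin{proof}
Since $W\le\sqrt d$, the risk for fixed $n$ is continuous in the underlying density with respect to $L^1$. Adding a small constant to every factor and renormalizing changes $F$ by an arbitrarily small amount in the supremum norm. So we may assume $F>0$.

Take a large $N$ such that the factors are $N$-step functions. Cut each of the $N$ bins on axis $v$ into $|\Lambda_v|$ equal pieces. Label the pieces by a uniformly random bijection with $\Lambda_v$, independently for each bin and axis. Let $h_v(x_v)$ be the label of the piece containing $x_v$, and put $p(x)=F(x,h(x))$.

For every labeling, $p$ is positive and factorizes on $G$. Also, $h(x)$ is uniform when $x$ is uniform on a cell. Hence $\norm p_q=\norm F_q$ and $\Pi_Np=\bar F$. In particular $p\in\sF_{q,M}(G)$ and $W(p,\bar F)\le\sqrt d/N$.

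Suppose that $x^1,\dots,x^n$ lie in distinct bins on every axis. Their labels are then independent and uniform under the random labeling, so $\E\prod_ip(x^i)=\prod_i\bar F(x^i)$. The remaining samples have probability at most $dn^2\norm{\bar F}_\infty/N$ under $\bar F^{\otimes n}$. This bounds the total variation distance between $\E\,p^{\otimes n}$ and $\bar F^{\otimes n}$. The average risk at $p$ therefore converges to the risk at $\bar F$ as $N\to\infty$.
\end{proof}

Fix $C$ and $U$ as in Definition~\ref{def:crowd}, and put $D=D(C,U)$. Write $a_v\in[b]$ for the bin of $x_v$. Choose $v_0\in C$, and let $\chi(x)$ be $+1$ or $-1$ according to whether $x_{v_0}$ lies in the left or right half of its bin.

\begin{prop}\label{prop:relay}
There is $\gamma_0\in(0,1)$ with $\gamma_0\gtrsim1$ such that the following holds. Let $b$ be a power of two and $\gamma=\gamma_0b^{-D/\tau}$. There is an orthogonal matrix $O$, indexed by $[b]^U$, such that for every $w\in[-1,1]^{[b]^U}$ the function
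\[
g_w(x)=1+\gamma\,\chi(x)\,(Ow)(a_U)
\]
equals $\bar F$ for a labeled model on $G$ with $\norm F_q<M$.
\end{prop}

\begin{proof}
Note that $g_w$ integrates to one, because $\chi$ has mean zero on each cell.

For each $u\in U$, put $j_u=\dist(u,C)$ and choose a shortest path $u=u_0,u_1,\dots,u_{j_u}\in C$. For $1\le i\le j_u$, include a register $h_{u,i}\in[b]$ in the label of $u_i$. Set $h_{u,0}=a_u$. There are $D$ registers in total. The vector $z=(h_{u,j_u})_{u\in U}$ depends only on the coordinates and labels of $C$.

\emph{Case $q\ge2$.} Store a sign $\xi_{u,i}\in\{\pm1\}$ beside each register, and set $\xi_{u,0}=1$. Let $H$ be a $b\times b$ Hadamard matrix. Choose $\theta\in(0,1)$ with $(1+\theta)^{D+1}<M$, and let
\[
F=\Big(1+\theta\chi\,w(z)\prod_{u\in U}\xi_{u,j_u}\Big)\prod_{u\in U}\prod_{i=1}^{j_u}\Big(1+\theta\,\xi_{u,i-1}\xi_{u,i}H(h_{u,i-1},h_{u,i})\Big).
\]
The first factor lives on $C$ and each of the others lives on an edge. All are positive, and $\norm F_\infty<M$.

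Expand the product and average over the signs. Each sign occurs in exactly two factors, and these occurrences link all $D+1$ factors together. So only the constant term and the term using every factor survive. Averaging the latter over the registers gives
\[
\bar F=1+\theta^{D+1}b^{-D/2}\chi\,(Ow)(a_U),\qquad O=\bigotimes_{u\in U}(H/\sqrt b)^{j_u}.
\]
This is the claim with $\gamma_0=\theta^{D+1}$.

\emph{Case $q<2$.} Let $K$ be the vertex set of the component of $C$. Include a switch $\mu_v\in[m]$ in the label of each $v\in K$, where $m\ge2$, and call it \emph{on} if $\mu_v=1$. Let
\begin{align*}
F={}&(1-\gamma)(1-1/m)^{-|K|}\,\one\{\text{all switches off}\}\\
&+\gamma\,m^{|K|}\,\one\{\text{all switches on}\}\,(1+\chi\,w(z))\prod_{u\in U}\prod_{i=1}^{j_u}b\,\one\{h_{u,i}=h_{u,i-1}\}.
\end{align*}
To factorize $F$, first put on each edge of $K$ the indicator that its two switches are both on or both off. As $K$ is connected, all switches then agree. Next let each factor involving $w$ or a register read the switch at one of its own vertices, and equal $1$ if that switch is off. The two constants form a factor at $v_0$.

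Averaging over the labels gives $\bar F=1-\gamma+\gamma(1+\chi\,w(a_U))$, which is the claim with $O$ the identity. The product over registers equals $b^D$ with probability $b^{-D}$ and is zero otherwise, so its $L^q$ norm is $b^{D/\tau}$. Thus
\[
\norm F_q\le(1-1/m)^{-d}+2\gamma_0m^d .
\]
This is less than $M$ if we take $m$ large and then $\gamma_0$ small.
\end{proof}

\subsection{Proof of Main Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:adapt} and the upper bound in Theorem~\ref{thm:main}]
Split the sample into two halves and put $J=\lceil\log_2n\rceil$. For each $1\le j\le J$, set $b=2^j$ and proceed as follows.
\begin{enumerate}
\item On the first half, apply Lemma~\ref{lem:select} to $\sS(G',b,\ell,R)$ for every graph $G'$ on $[d]$ and all integers $0\le\ell\le n$ and $1\le R\le n$.
\item On the second half, apply the same lemma to the finite set consisting of these estimates and the zero function. Call the result $\hat f_j$.
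\end{enumerate}
Combine the $\hat f_j$ by Lemma~\ref{lem:glue} to obtain $\hat p$.

Now fix $G$, $q$, $M$ and $p\in\sF_{q,M}(G)$. Let $s=s_\tau(G)$ and $\eps=n^{-1/s}\ge n^{-1/2}$. We may assume that $n$ is large in terms of $q$. We claim that, with $\delta=\eps b$,
\begin{equation}\label{eq:scale}
\E\norm{\hat f_j-\Pi_bp}_1\lesssim\delta(\log n)^d .
\end{equation}
Step 2 has $\lesssim n^2$ candidates. It therefore costs a factor $3$ and an additive term $\lesssim\sqrt{\log n/n}\le\delta\sqrt{\log n}$. So it suffices to find one candidate that satisfies \eqref{eq:scale}.

If $\delta>1$, the zero function does. Otherwise take $G'=G$ and
\[
\ell=\lfloor\tau\log_2(1/\delta)\rfloor,\qquad R=\lfloor b^s2^{\ell(s-2)/\tau}\rfloor .
\]
Then $\ell\lesssim\log n$ and $2^{-\ell/\tau}\le2\delta$, while
\[
1\le R\le b^s\delta^{2-s}=n\delta^2\le n .
\]
By Propositions~\ref{prop:bias} and~\ref{prop:sparse}, the class $\sS(G,b,\ell,R)$ contains a function at distance $\lesssim\delta(\log n)^{d-1}$ from $\Pi_bp$. By Lemma~\ref{lem:count}, the remaining terms in Lemma~\ref{lem:select} are
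\[
\lesssim\sqrt{R(\log n)^{d+1}/n}\le\delta(\log n)^{(d+1)/2}.
\]
This proves \eqref{eq:scale}. Lemma~\ref{lem:glue} now gives $\E\,W(\hat p,p)\lesssim1/n+J\eps(\log n)^d$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Fix $C$ and $U$. By Lemma~\ref{lem:hide} and Proposition~\ref{prop:relay}, it suffices to bound the minimax risk over the densities $g_w$. Let $b\ge8$ be the least power of two with $b^{|U|+2D/\tau}\ge8n$, and put $N=b^{|U|}$. Then $N\ge8$ and $n\gamma^2\le N/8$.

The rotated cube $O[-1,1]^N$ has volume $2^N$. An $\ell^1$ ball of radius $N/(2e)$ has volume $(N/e)^N/N!\le1$. A maximal $N/(2e)$-separated subset of the rotated cube therefore has at least $2^N$ points. The corresponding densities are $2b$-step functions at mutual $L^1$ distance at least $\gamma/(2e)$. By Lemma~\ref{lem:sep}, their mutual Wasserstein distance is $\gtrsim\gamma/b$.

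Since $O$ is orthogonal, $\mathrm{KL}(g_w\,\|\,1)\le\norm{g_w-1}_2^2\le\gamma^2$. By Fano's inequality, any rule for identifying a uniformly chosen member of the family errs with probability at least
\[
1-\frac{n\gamma^2+\log2}{N\log2}\ge\frac12 .
\]
Hence the minimax risk is
\[
\gtrsim\gamma/b\gtrsim b^{-1-D/\tau}\gtrsim n^{-(\tau+D)/(\tau|U|+2D)}.
\]
Optimizing over $C$ and $U$ proves the bound if $G$ has an edge. Otherwise $s_\tau(G)=2$. In that case apply the two-point method to the densities $1$ and $1+cn^{-1/2}\chi$, with $b=1$ and $c$ small.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:res}]
By Lemma~\ref{lem:dis}(a), $G$ has a chordal supergraph $G'$ with clique number at most $r$. Then $\sD(G)\subseteq\sD(G')=\sF(G')$. Apply Theorem~\ref{thm:adapt} and Lemma~\ref{lem:basic} to $G'$. For sharpness, apply Theorem~\ref{thm:main} to the complete graph on $r$ vertices, which has crowding $r$, and to stars, whose crowding tends to $\tau+2$.
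\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comp}(a)]
Take $V_1,V_2$ of size $\beta$ from Lemma~\ref{lem:dis}(b), and let $V_0$ be the remaining vertices. Note that $d-\beta=\lfloor(d+r)/2\rfloor\le\kappa$. Put $\eps=n^{-1/\kappa}$ and $J=\lfloor\log_2(1/\eps)\rfloor$. Fix $b=2^j$ with $j\le J$, and write $m=b^\beta$ and $\delta=\eps b\le1$.

For fixed $a_{V_0}$, view the corresponding slices of $\Pi_bp$ and $Y_b$ as $m\times m$ matrices $A$ and $Y$, indexed by $(a_{V_1},a_{V_2})$. For almost every $x_{V_0}$, the Markov property makes $p$ a function of $x_{V_1}$ times a function of $x_{V_2}$. Its cell averages in these variables form a matrix of rank at most one with entries in $[0,M]$, whose nuclear norm is at most $Mm$. Since $A$ is an average of such matrices, it lies in the nuclear norm ball of radius $Mm$.

Let $\hat A$ be the Euclidean projection of $Y$ onto this ball. Then
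\[
\norm{\hat A-A}_{\mathrm F}^2\le\langle Y-A,\hat A-A\rangle\le2Mm\norm{Y-A}_{\mathrm{op}} .
\]
We have $Y=(b^d/n)\sum_iE_i$, where $E_i$ indicates the entry hit by sample $i$ and is zero if that sample misses the slice. The matrices $\E E_iE_i^\top$ and $\E E_i^\top E_i$ are diagonal, with entries at most $Mmb^{-d}$. So $Y-A$ is a sum of independent centered matrices of norm at most $L=2b^d/n$, with matrix variance at most $\nu=Mmb^d/n$. The matrix Bernstein inequality \citep[Theorem~6.1.1]{tropp15} gives
\[
\E\norm{Y-A}_{\mathrm{op}}\le\sqrt{2\nu\log(2m)}+\tfrac13L\log(2m).
\]

Assemble the projected slices into a step function $\hat f_j$. Since $b^d/(mn)\le\delta^\kappa\le\delta^4$,
\[
\E\norm{\hat f_j-\Pi_bp}_2^2\lesssim\sqrt{\frac{b^d\log n}{mn}}+\frac{b^d\log n}{mn}\lesssim\delta^2\log n .
\]
Lemma~\ref{lem:glue} now gives risk $\lesssim\eps(\log n)^{3/2}$.

Because $\kappa\ge d/2$, the finest grid has at most $n^2$ cells. Each projection needs one singular value decomposition, and the minimization in Lemma~\ref{lem:glue} is a linear program. Inverse-polynomial accuracy suffices in both.
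\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comp}(b)]
Choose $\theta\in(0,1)$ with $(1+\theta)^d<M$, and put $\rho=\theta^d$. Fix any vertex $v_0$ and define $\chi$ as before. For functions $\sigma_v:[b]\to\{\pm1\}$, let
\[
g_\sigma(x)=1+\rho\,\chi(x)\prod_{v\in V}\sigma_v(a_v).
\]

We first write $g_\sigma$ as $\bar F$ for a labeled model. Root a spanning tree of $G$ at $v_0$. Give each tree edge a sign, stored in the label of its parent endpoint, and let $\zeta_v$ be the product of the signs of the tree edges at $v$. Take the factor $1+\theta\sigma_v(a_v)\zeta_v$ for each $v\ne v_0$, and the factor $1+\theta\chi\,\sigma_{v_0}(a_{v_0})\zeta_{v_0}$ for the root. Each factor involves at most a vertex and its parent. As in Proposition~\ref{prop:relay}, averaging over the signs leaves two terms, and these give $g_\sigma$. Also $\norm F_\infty<M$.

Suppose that a polynomial-time estimator has risk $O(n^{-1/\kappa'})$ on $\sF_{\infty,M}(G)$. By Lemma~\ref{lem:hide}, the same bound holds at every $g_\sigma$. Choose $\kappa'<\alpha'<\alpha<d/2$. Given a noisy XOR instance with $N$ variables, put $b=\lfloor N/d\rfloor$ and $n=\lceil b^{\alpha'}\rceil$, and fix $d$ disjoint blocks of $b$ variables.

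Keep the pairs $(I,y)$ in which $I$ has one variable in each block. Each pair is kept with probability bounded away from zero, so at least $n$ remain with probability $1-o(1)$. A retained $I$ specifies a uniform cell $a\in[b]^d$. Turn the pair into a uniform point in the half of that cell on which $\chi=y$. The resulting points are i.i.d.\ with density $1$ in the null case and $g_\sigma$ in the planted case.

Run the estimator on $n$ of these points. In both cases its expected error is $O(b^{-\alpha'/\kappa'})=o(1/b)$. By Lemma~\ref{lem:sep}, $W(g_\sigma,1)\ge c/b$ for a constant $c>0$. By Markov's inequality, comparing $W(\hat p,1)$ with $c/(2b)$ identifies the case with probability $1-o(1)$. This distance can be computed to accuracy $o(1/b)$ in polynomial time, by rounding both measures to a grid of mesh $b^{-2}$ and solving a linear program. That contradicts the assumption.
\end{proof}

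\section{Proofs on Graph Crowding and Resilience}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
The ratio in Definition~\ref{def:crowd} is a weighted mean. It gives weight $\tau$ to the value $|C|$, and weight $\dist(u,C)$ to the value $2+\tau/\dist(u,C)$ for each $u\in U\setminus C$. All these values are at most $\max\{\omega,\tau+2\}$. Taking $U=C$ gives the lower bound. As $\tau\to\infty$, each of the finitely many ratios tends to $|U|$, and $U=V$ is allowed when $G$ is connected.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
Call the right-hand side $s'$. It is at least $2$, and taking $U=C\cup N(C)$ shows $s_2(G)\ge s'$. In the weighted mean above, neighbors of $C$ have value $4\ge|C|$, and more distant vertices have value at most $3$. Hence a ratio is at most $s'$ if $U\subseteq C\cup N(C)$, and at most $\max\{s',3\}$ in general.

It remains to treat $s'<3$. Then $G$ has no triangle and no edge $C$ with $|N(C)|\ge2$, so every component is a path on at most three vertices. Distance two occurs only when $C$ is an endpoint of a three-vertex path. The ratio is then at most $12/5$, while $s'=8/3$.

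If $\omega=2$, an edge $uv$ has $|N(C)|=\deg u+\deg v-2$ and gives $4-4/(\deg u+\deg v)$. A vertex of degree $m\ge1$ gives $4-6/(m+2)\le4-4/(m+1)$, so it does no better than an incident edge.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:growth}]
Let $s=s_\tau(G)$ and $\lambda=(s-2)/\tau$. For the upper bound we may assume $s>2$. A maximizing pair satisfies $s=\sum_{u\in U}(1-\lambda\dist(u,C))$. With $j=\lfloor1/\lambda\rfloor$, this gives $s\le\mathrm{vol}(j)$. Also $s-2\le\tau/j$, so $s-2\le m$.

For the lower bound, let $j$ attain $m$. Then $\mathrm{vol}(j)\ge m$ and $\lambda j\le(s-2)/m$. By \eqref{eq:tent},
\[
s\ge\mathrm{vol}(j)(1-\lambda j)_+\ge m-(s-2),
\]
so $s\ge m/2$.
\end{proof}

\begin{lemma}\label{lem:dis}
Let $G$ have $d$ vertices and resilience $r$.
\begin{enumerate}
\item[(a)] $G$ has a chordal supergraph with clique number at most $r$.
\item[(b)] There are disjoint sets $V_1,V_2$, each of size $\beta=\lfloor(d-r+1)/2\rfloor$, with no edge between them.
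\end{enumerate}
\end{lemma}

\begin{proof}
These are standard properties of treedepth. Fix a disintegration with $r$ rounds. Call $u$ an ancestor of $v\ne u$ if $v$ lies in the component from which $u$ is deleted. The successive components containing $v$ are nested, so this is the ancestor relation of a rooted forest. Each vertex has at most $r-1$ ancestors, and every edge of $G$ joins a vertex to an ancestor.

For (a), join every vertex to all its ancestors. These ancestors form a clique, so the reversed deletion order is a perfect elimination ordering, and no clique has more than $r$ vertices.

For (b), assume $\beta\ge1$ and list the forest in depth-first preorder. Let $V_2$ be the last $\beta$ vertices, and let $v$ be the first of them. Suppose that $u\notin V_2$ has a neighbor in $V_2$. Then $u$ is an ancestor of that neighbor. The subtree of $u$ is an interval of the list, so $u$ is also an ancestor of $v$. Hence at least $d-\beta-(r-1)\ge\beta$ vertices outside $V_2$ have no neighbor in $V_2$. Choose $V_1$ among them.
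\end{proof}

\end{document}
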